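# How Many Secured Channels Does a Secondary Safety Controller Need? Bounds Independent of the Plant Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary controller uses secured sensors and actuators to keep a plant safe while its primary loop is under attack. We ask how many secured scalar channels it needs, where a channel may carry any linear, possibly filtered, combination of the available measurements. We consider sector bounded nonlinearities, state-dependent attacks, and ellipsoidal safety certificates with fixed multipliers for which the primary loop is stable. Let $M\ge1$ be the factor by which the primary controller alone misses the specification. Whenever the synthesis problem is feasible, the least number of channels is at least the value of a convex frequency-domain programme that ignores causality. It is at most $c\log(2M)$ times the value of the same programme at a stricter threshold. The constant $c$ depends only on the margins, and not on the plant order or the number of attack signals. If only a bounded invariant set is required, the programme can be replaced by a count of the large singular values of a frequency response. If the whole state is available for sensing and actuation, a static controller attains the minimum. An example shows that the logarithm cannot be removed. The results concern existence, and the constants are not optimized.

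## 1 Introduction

Networked controllers can be attacked through their sensors and actuators, and such attacks can drive a plant out of its safe operating region [2]. Invariant ellipsoids are a standard tool for bounding the damage and for designing controllers that limit it [3].

Lin, Chong and Murguia [1] proposed to leave the existing *primary* controller in place and to add a *secondary* controller that uses secured signals only. For plants with sector bounded nonlinearities, they gave matrix inequalities under which a safe secondary controller exists. The matrices $C_s$ and $E_u$ that specify the secured signals are fixed in their work. They left open how these matrices affect safety and how to choose them.

In this paper, we determine up to a logarithmic factor and a margin how many signals have to be secured. There is an easy obstruction. If the attacker has $d$ harmful directions at one frequency, fewer than $d$ channels cannot handle them all. The converse is not evident. The harmful directions change with frequency and may together span the whole space. A filter that selects them frequency by frequency is not causal, and its causal part generally has full rank.

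The main contributions are the following. In the first two, the multipliers of the certificate are fixed, the primary loop is stable for them, and the synthesis problem is feasible when all available signals are secured.

1. For arbitrary available sensors and actuators, the least number $\kappa$ of channels of a certified linear controller satisfies
$$\nu(1)\le\kappa\le c\,\nu(\gamma)\log(2M).$$
Here $\nu$ is the value of a convex programme built from the primary loop and the safe set, and $\gamma<1$ is a threshold limited by the feasibility margin. When only a bounded invariant set is required, $\nu(\gamma)$ can be replaced by the largest number of singular values above $\gamma$ at any one frequency, with $\gamma$ arbitrarily close to one. The constant $c$ depends on the margins but on no dimension (Theorem 1).
2. If the whole state can be measured, a constant matrix $C_s$ with $\kappa$ rows suffices. If it can also be actuated, a static controller with $\kappa$ sensors and $\kappa$ actuators suffices (Theorem 2).
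3. Suppose the whole state can be measured and actuated, and either the attack radius is constant or the plant is linear. Then, for keeping the state bounded, the singular value bounds also hold over all nonlinear controllers, with the lower bound reduced by one (Theorem 3). The logarithm is necessary even for such controllers (Section 4).

These results relate to earlier work as follows.

1. The conditions of [1], which rest on the projection lemma [4], test one given choice of secured signals. We bound the optimum over all linear combinations of the available signals. Choosing a subset of individual devices is a different problem, which is NP-hard already for controllability [5], and we do not address it.
2. Zare et al. [6] relate the number of input channels to the inertia of a Lyapunov expression. Aspeel et al. [7, 8] relate the number of transmitted messages to the rank of a finite-horizon controller and of its Youla parameter. We use both ideas. Those works minimize rank by convex heuristics, whereas we prove two-sided bounds. Trélat and Zuazua [9] determine minimal actuator ranks for a different criterion and skew-symmetric dynamics.
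3. Singular value plots are a common guide in control structure design [10]. Theorem 1 says how far this guide is sufficient. Its proof combines Gaussian sketching [11], a corona theorem [12, 13], and an averaging device modelled on quasicentral approximate units [14].

Section 2 formulates the problem and Section 3 contains the main results. Section 4 shows that the logarithm is needed, and Section 5 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms of a matrix. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathrm{He}(A)=A+A^\top$. The Hardy spaces of the right half-plane are $H^2$ and $H^\infty$, and $RH^\infty$ consists of the real rational elements of $H^\infty$. For vector functions, $\|f\|^2=\frac1{2\pi}\int|f(\mathrm i\omega)|^2d\omega$. The rank of an analytic matrix function is its largest pointwise rank. We put
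$$b(s)=\frac{s-1}{s+1},\qquad e(s)=\frac{\sqrt2}{s+1}.$$
The substitution $z=b(s)$ identifies $H^\infty$ with the Hardy space of the unit disc $\mathbb D$, and does the same for $H^2$ after division by $e$. The unit circle $\mathbb T$ has total length one. All projections are orthogonal.

## 2 Problem formulation

### 2.1 System description

As in [1], we stack the states of the plant and the primary controller in $x\in\mathbb R^n$ and write
$$\dot x=\hat Ax+G\phi(Hx)+\mathcal B_1a+\hat Bu_s,\qquad y_s=\hat Cx,\tag{1}$$
where $a$ is the attack. The matrices $\hat B$ and $\hat C$ describe all actuators and sensors available to the secondary controller
$$\dot x_2=A_2x_2+B_2y_s,\qquad u_s=C_2x_2+D_2y_s.\tag{2}$$
The order of (2) is free. Its *number of channels* is the rank of its transfer matrix. A controller that reads only $k$ linear combinations $C_sy_s$, or acts only through the $k$ columns of a matrix $E_u$, has at most $k$ channels.

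**Assumption 1.** For some $S_1,S_2$ and $\mathcal V\succ0$, and for all $x$,
$$(\phi(Hx)-S_1Hx)^\top\mathcal V(\phi(Hx)-S_2Hx)\le0.$$

### 2.2 Safe sets and attack signals

The safe set is $\{x: x^\top\Xi x\le1\}$, where $\Xi=Z^\top Z\succeq0$.

**Assumption 2.** At all times, $x^\top Q_1x+2x^\top Q_2a+a^\top Q_3a\le1$, where $Q_3\succ0$ and $\mathcal Q:=Q_2Q_3^{-1}Q_2^\top-Q_1\succeq0$.

Completing the squares in both assumptions turns (1) into
$$\dot x=A_0x+B_\phi w_\phi+B_aw_a+\hat Bu_s,\qquad |w_\phi|\le|C_\phi x|,\quad |w_a|^2\le1+|C_ax|^2,\tag{3}$$
where
$$A_0=\hat A+\tfrac12G(S_1+S_2)H-\mathcal B_1Q_3^{-1}Q_2^\top,$$
$$B_\phi=G\mathcal V^{-1/2},\quad C_\phi=\tfrac12\mathcal V^{1/2}(S_2-S_1)H,\quad B_a=\mathcal B_1Q_3^{-1/2},\quad C_a=\mathcal Q^{1/2}.$$
We fix multipliers $\alpha,\beta>0$ and set
$$A=A_0+\tfrac\alpha2I,\qquad B=\begin{bmatrix}B_\phi/\sqrt\beta&B_a/\sqrt\alpha\end{bmatrix},\qquad C=\begin{bmatrix}\sqrt\beta\,C_\phi\\ \sqrt\alpha\,C_a\end{bmatrix},$$
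$$\mathcal A=\begin{bmatrix}A+\hat BD_2\hat C&\hat BC_2\\B_2\hat C&A_2+\frac\alpha2I\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}C&0\end{bmatrix}.$$

**Definition 1.** The controller (2) is *certified at level* $\gamma>0$ if there is $\mathcal X\succ0$, with upper left $n\times n$ block $X_1$, such that
$$\mathrm{He}(\mathcal A\mathcal X)+\mathcal X\mathcal C^\top\mathcal C\mathcal X+\gamma^{-2}\mathcal B\mathcal B^\top\prec0,\qquad ZX_1Z^\top\prec I.\tag{4}$$

At level one, this is the $\mathcal S$-procedure certificate of [1] in strict Riccati form. To see that it gives safety, let $\zeta=(x,x_2)$ and $V=\zeta^\top\mathcal X^{-1}\zeta$. Then
$$\dot V+\alpha V\le\beta|w_\phi|^2+\alpha|w_a|^2-|Cx|^2\le\alpha,\qquad |Zx|^2\le V.$$
Hence $\{V\le1\}$ is invariant and its projection lies in the safe set. Level $\gamma$ gives the same guarantee with the bounds on $|w_\phi|$ and $|w_a|$ divided by $\gamma$. The case $\Xi=0$ asks only for a bounded invariant set.

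**Assumption 3.** The matrix $A$ is Hurwitz.

Equivalently, the primary controller alone is certified at some finite level. This holds if $A_0$ is Hurwitz and $\alpha$ is small enough.

We address two problems.

(I) Estimate the least number $\kappa$ of channels of a controller certified at level one.

(II) Decide when constant matrices $C_s,E_u$ attain $\kappa$, and whether nonlinear controllers can use far fewer channels.

## 3 Main results on the number of secured channels

We first state the known results that will be used. The first is Uchiyama's corona theorem.

**Lemma 1** ([12]; see [13, Theorem 3 and (1)]). *There is an absolute constant $c_0\ge1$ with the following property. If finitely many scalar functions $o_j\in H^\infty$ satisfy $\frac12\le\max_j|o_j(z)|\le1$ on $\mathbb D$, then there are $f_j\in H^\infty$ with $\sum_jo_jf_j=1$ and $\sum_j|f_j|\le c_0$.*

**Lemma 2** ([15]). *Let $\Lambda\succeq0$ be a real $m\times m$ matrix, and let $\Omega\in\mathbb R^{m\times k}$ have independent $N(0,1/k)$ entries. Then, for an absolute constant $c$,*
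$$\mathbb E\|\Lambda^{1/2}(\Omega\Omega^\top-I)\Lambda^{1/2}\|\le c\left(\sqrt{\|\Lambda\|\operatorname{Tr}\Lambda/k}+\operatorname{Tr}\Lambda/k\right).$$

We also use two classical theorems [16].

- *Spectral factorization.* A bounded and uniformly positive definite measurable matrix function on the boundary equals $U^*U$, with $U,U^{-1}\in H^\infty$.
- *Beurling–Lax–Halmos.* A closed subspace $\mathcal M\subseteq H^2$ with $b\mathcal M\subseteq\mathcal M$ equals $\Theta H^2$, where $\Theta$ is inner with $\dim(\mathcal M\ominus b\mathcal M)$ columns. In particular, an $H^\infty$ function of rank $k$ is a product of two $H^\infty$ functions, the first having $k$ columns.

### 3.1 Safety verification in the frequency domain

Let $\Phi=(sI-A)^{-1}$. For a pair $r=(\eta,f)$, with $\eta$ a complex vector and $f\in H^2$, put
$$\|r\|^2=|\eta|^2+\|f\|^2,\qquad p=\Phi^\top(Z^\top\eta+C^\top f),\qquad h=B^\top p.\tag{5}$$
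Thus $h$ is the output of the transposed primary loop. We also put
$$\mathcal R(X)=\mathrm{He}(AX)+XC^\top CX+BB^\top.$$
The next lemma adapts the storage function argument of [17]. It holds for any real $A,B,C,Z$ with $A$ Hurwitz.

**Lemma 3.** *Let $R$ be a real rational matrix of rank at most $k$. Let $\mathcal M$ consist of all $g\in H^2$ with $g(\mathrm i\omega)\in\operatorname{ran}R(\mathrm i\omega)$ almost everywhere. Suppose that $\operatorname{dist}(h,\mathcal M)\le\lambda\|r\|$ for all $r$, with $\lambda<1$. Then there is a real $X\succ0$ with $ZXZ^\top\prec I$ such that $\mathcal R(X)$ has at most $k$ nonnegative eigenvalues.*

**Proof.** For $\xi\in\mathbb C^n$, write $p(\xi,f)=\Phi^\top(\xi+C^\top f)$ and
$$J(\xi,f)=\operatorname{dist}(B^\top p(\xi,f),\mathcal M)^2+\delta\|p(\xi,f)\|^2-\|f\|^2.$$
Choose $\delta>0$ so small that, for $\xi=Z^\top\eta$, the first two terms add up to at most $\lambda'\|r\|^2$ with $\lambda'<1$. The Hermitian form $J$ is then uniformly negative definite in $f$. Its maximum over $f$ is therefore attained at some $f_\xi$ that is linear in $\xi$, and it equals $\xi^*X\xi$. We have $ZXZ^\top\preceq\lambda'I$, and the choice $f=0$ shows that $X\succ0$. The matrix $X$ is real because all data are real.

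Given $y\in\mathbb C^n$, define
$$v=CXy,\quad y'=A^\top y+C^\top v,\quad\xi=\frac{y-y'}{\sqrt2},\quad\xi'=-\frac{y+y'}{\sqrt2},\quad f=ev+bf_{\xi'}.$$
Multiplying by $sI-A^\top$ and using $se=\sqrt2-e$ and $b=1-\sqrt2e$, one checks that
$$p(\xi,f)=ey+b\,p(\xi',f_{\xi'}).$$
The two terms are orthogonal, as are the two terms of $f$.

The space $\mathcal M\ominus b\mathcal M$ has dimension at most $k$. Hence $B^\top p(\xi,f)$ is orthogonal to it for all $y$ in a subspace of codimension at most $k$. For such $y$, its distances to $\mathcal M$ and to $b\mathcal M$ agree, so
$$\xi^*X\xi\ge J(\xi,f)=\xi'^*X\xi'+|B^\top y|^2+\delta|y|^2-|v|^2.$$
Since $\xi'^*X\xi'-\xi^*X\xi=y^*\mathrm{He}(AX)y+2|v|^2$, we obtain $y^*\mathcal R(X)y\le-\delta|y|^2$ on that subspace. ∎

Let $K(s)=C_2(sI-A_2-\frac\alpha2I)^{-1}B_2+D_2$. The shift by $\alpha/2$ does not change the rank. We call the controller *stabilizing* if $\mathcal A$ is Hurwitz. In that case the Youla parameter
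$$Y=K(I-\hat C\Phi\hat BK)^{-1}$$
lies in $RH^\infty$ and has the same rank as $K$. Every $Y\in RH^\infty$ arises from a stabilizing controller [18]. The closed-loop counterpart of $h$ is
$$h_K=h+(\hat C\Phi B)^\top Y^\top\hat B^\top p.\tag{6}$$

**Proposition 1.** *Under Assumption 3, a controller is certified at level $\gamma$ if and only if it is stabilizing and $\sup_{\|r\|=1}\|h_K\|<\gamma$.*

**Proof.** If (4) holds, then $\mathcal A$ is Hurwitz, and (4) also holds at some level $\lambda<\gamma$. Along $\dot q=\mathcal A^\top q+\mathcal C^\top f$ we have $\frac d{dt}q^*\mathcal Xq\le|f|^2-\lambda^{-2}|\mathcal B^\top q|^2$. Integrating from $q(0)=(Z^\top\eta,0)$ gives
$$\|h_K\|^2\le\lambda^2\left(\eta^*ZX_1Z^\top\eta+\|f\|^2\right)\le\lambda^2\|r\|^2.\tag{7}$$
For the converse, apply Lemma 3 with $R=0$ to $(\mathcal A,\mathcal B/\gamma,\mathcal C,[Z\ \ 0])$. ∎

**Remark 1.** A Youla parameter of rank $k$ factors over $RH^\infty$ as $Y=Y_2Y_1$, where $Y_1$ has $k$ rows. Then $K=Y_2(I+Y_1\hat C\Phi\hat BY_2)^{-1}Y_1$. Thus a certified controller with $k$ channels can be implemented by sending $k$ scalar signals from the sensors to the actuators.

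We now define three quantities that do not involve $\hat B$ or $\hat C$:
$$M=\sup_{\|r\|=1}\|h\|,\qquad d(\gamma)=\max_\omega\#\{i:\sigma_i(C\Phi(\mathrm i\omega)B)>\gamma\},$$
$$\nu(\gamma)=\inf\left\{\operatorname*{ess\,sup}_\omega\operatorname{Tr}\Psi(\omega):\ 0\preceq\Psi\preceq I,\ \ \frac1{2\pi}\int h^*(I-\Psi)h\,d\omega\le\gamma^2\|r\|^2\ \text{ for all }r\right\}.\tag{8}$$
The infimum is over measurable Hermitian matrix functions $\Psi$.

By Proposition 1, $M$ is the infimum of the levels certified by the primary controller alone. If $M<1$, no secondary controller is needed. The programme (8) is convex. In it, $\Psi(\omega)$ marks the directions that are neutralized at frequency $\omega$, and no causality is imposed.

### 3.2 Causal filters of low rank

This subsection converts a frequency-wise choice of directions into a causal filter of low rank. We work on the disc. The first step is an analytic partition of unity whose members fall into four nearly disjoint families. The proof is a stopping time argument of Carleson type [19].

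**Lemma 4.** *For every $\tau\in(0,1)$ there is $\delta>0$ with the following property. Let $\mathcal U$ be a finite family of nonnegative functions, continuous on $\overline{\mathbb D}$ and harmonic in $\mathbb D$, such that $\min_{\psi\in\mathcal U}\psi(z)<\delta$ for every $z$. Then there are finitely many $\psi_j\in\mathcal U$, with repetitions allowed, functions $\chi_j\in H^\infty$ with $\sum_j\chi_j=1$, and a division of the indices into four classes, such that $t_j=|\chi_j|\exp\psi_j$ satisfies*
$$\sum_jt_j\le c_0,\qquad\sum_{i\ne j\text{ in one class}}t_it_j\le\tau c_0^2\tag{9}$$
*almost everywhere on $\mathbb T$, for each class.*

**Proof.** In this proof, $c$ denotes absolute constants. We use the dyadic arcs of $\mathbb T$ and their rotations by one third of the circle. Every arc is contained in an arc of one of these two grids that is at most six times as long [20]. For a dyadic arc $J$, let $z_J$ be $1-|J|$ times its midpoint. By uniform continuity there is a dyadic length $\ell_0$ such that $|\psi(z_J)-\psi(z_{J'})|\le\sqrt\delta$ whenever $\psi\in\mathcal U$, $J\subseteq J'$ and $|J'|=\ell_0$.

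*Selection of arcs.* In each grid we select arcs recursively, starting with $\mathbb T$. For a selected arc $J_j$, choose $\psi_j\in\mathcal U$ with $\psi_j(z_{J_j})<\delta$. The *children* of $J_j$ are the maximal dyadic arcs $J\subsetneq J_j$ with $|J|\ge\ell_0$ and $\psi_j(z_J)>\sqrt\delta$. They are selected in turn. This gives finitely many arcs.

For small $\delta$, the children of $J_j$ have total length at most $c\sqrt\delta|J_j|$. Indeed, the boundary values of $\psi_j$ outside the tripled arc $3J_j$ contribute at most $c\delta$ to $\psi_j(z_J)$. So the Hardy–Littlewood maximal function of $\psi_j1_{3J_j}$ exceeds $\sqrt\delta/c$ on every child. Since $\int_{3J_j}\psi_j\le c\delta|J_j|$, the weak type $(1,1)$ inequality proves the claim.

Let $O_j$ be $J_j$ with its grandchildren removed. Classify the indices by grid and by parity of generation. Within each of the four classes, the sets $O_j$ are disjoint.

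Let $J$ be any dyadic arc, and let $J_j$ be the smallest selected arc of the same grid that contains it. Every child of $J_j$ that meets $J$ lies inside $J$. Hence
$$\psi_j(z_J)\le2\sqrt\delta,\qquad|J\setminus O_j|\le c\sqrt\delta|J|.\tag{10}$$

*Corona data.* Let $o_j$ be the outer function with modulus $\exp(-\psi_j)$ on $O_j$ and $\tau\exp(-\psi_j)$ elsewhere. Fix $z\in\mathbb D$ and $\lambda\ge1$. Take the arc of length $\min\{1,\lambda(1-|z|)\}$ centred in the direction of $z$, and enclose it in a dyadic arc $J$ at most six times as long.

The harmonic measure $\mu_z$ gives mass at most $c/\lambda$ to $\mathbb T\setminus J$, and its density is at most $c\lambda/|J|$. With $j$ as in (10), Harnack's inequality gives
$$-\log|o_j(z)|=\psi_j(z)+\mu_z(\mathbb T\setminus O_j)\log\frac1\tau\le c_\lambda\sqrt\delta+\left(\frac c\lambda+c\lambda\sqrt\delta\right)\log\frac1\tau,$$
where $c_\lambda$ depends only on $\lambda$. Choose $\lambda$ large and then $\delta$ small, both depending only on $\tau$, so that the right side is at most $\log2$.

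Lemma 1 now applies, and we put $\chi_j=o_jf_j$. Then $t_j\le|f_j|$ everywhere and $t_j\le\tau|f_j|$ outside $O_j$. Disjointness within a class gives (9). ∎

**Proposition 2.** *There is an absolute constant $c_1\ge1$ with the following property. Let $\Sigma$ be a measurable Hermitian matrix function on $\mathbb T$, of any size, with $0\prec\Sigma\preceq I$ and $\log\det\Sigma^{-1}\le D$, where $D\ge1$. Then there is $F\in H^\infty$ with*
$$F^*F\preceq c_1^2\Sigma\ \text{ a.e. on }\mathbb T,\qquad\operatorname{rank}(I-F)\le c_1D.$$

**Proof.** Factor $\Sigma=U^*U$ with $U,U^{-1}\in H^\infty$. Then $\|U\|\le1$ and $|\det U|\ge\exp(-D/2)$ throughout $\mathbb D$. We look for $F=EU$ with $\|E\|\le c_1$.

It suffices to treat $U(\varrho z)$ for $\varrho<1$. Indeed, by Montel's theorem the resulting functions $E$ have a limit point as $\varrho\to1$, and both bounds pass to the limit. So we assume that $U$ is analytic near $\overline{\mathbb D}$. We first solve the problem locally and then glue the solutions.

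*Local solutions.* Fix $z\in\overline{\mathbb D}$, and let $\mu_z$ be its harmonic measure, which is a point mass if $|z|=1$. Choose a constant unitary $V$ with $VU(z)\succ0$, and put $N=I-VU$. Then $\|N\|\le2$ and $\|N\|_F^2\le2\operatorname{Re}\operatorname{Tr}N$. The last function is harmonic, so
$$\int\|N\|_F^2\,d\mu_z\le2\sum_i\bigl(1-\sigma_i(U(z))\bigr)\le-2\log|\det U(z)|\le D.\tag{11}$$
Let $\Lambda$ be the entrywise real part of $N^*N+NN^*$. Then
$$N^*N\preceq2\Lambda,\qquad NN^*\preceq2\Lambda,\qquad\|\Lambda\|\le8,\qquad\operatorname{Tr}\Lambda=2\|N\|_F^2.$$

Set $\tau=(14\cdot4^5c_0^5)^{-1}$ and take $\delta$ from Lemma 4. For a constant real matrix $\Omega$ with $k$ columns, let $\psi$ be the harmonic extension of
$$\tau^{-1}\|\Lambda^{1/2}(\Omega\Omega^\top-I)\Lambda^{1/2}\|.$$
By Lemma 2, (11) and Jensen's inequality, some $\Omega$ gives $\psi(z)<\delta$, provided $k=\lceil cD\rceil$ with a large absolute constant $c$. Define
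$$E_z=(I+N)V,\qquad L_z=N\Omega,\qquad R_z=\Omega^\top N,\qquad\Delta_z=N(I-\Omega\Omega^\top)N.$$
Since $E_zU=I-N^2$, we have
$$I=E_zU+L_zR_z+\Delta_z.\tag{12}$$
On $\mathbb T$ we have $\|E_z\|\le3$ and $\|\Delta_z\|\le2\tau\psi$. Also $\|L_z\|^2$ and $\|R_z\|^2$ are at most $4+2\tau\psi$, so $\|L_z\|$ and $\|R_z\|$ are at most $2\exp\psi$.

*Gluing.* Finitely many of the sets $\{\psi<\delta\}$ cover $\overline{\mathbb D}$. Apply Lemma 4 to the corresponding functions, and let $E_j,L_j,R_j,\Delta_j$ be the matrices that belong to $\psi_j$. For each class $\iota$, put
$$\chi^{(\iota)}=\sum_{j\in\iota}\chi_j,\quad E^{(\iota)}=\sum_{j\in\iota}\chi_j^2E_j,\quad L^{(\iota)}=\sum_{j\in\iota}\chi_jL_j,\quad R^{(\iota)}=\sum_{j\in\iota}\chi_jR_j.$$
By (12), with both sums taken within the class,
$$(\chi^{(\iota)})^2I-E^{(\iota)}U-L^{(\iota)}R^{(\iota)}=\sum_{i\ne j}\chi_i\chi_j(I-L_iR_j)+\sum_j\chi_j^2\Delta_j.\tag{13}$$
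By (9), the right side has norm at most $5\tau c_0^2+2\tau c_0^2$.

Now expand $1=(\sum_\iota\chi^{(\iota)})^5$. There are only four classes, so each of the $4^5$ products contains a square. Hence $1=\sum_\iota\pi_\iota(\chi^{(\iota)})^2$, with $\pi_\iota\in H^\infty$ and $\sum_\iota|\pi_\iota|\le4^5c_0^3$. Multiplying (13) by $\pi_\iota$ and summing gives
$$I=E'U+R'+\Delta,\qquad\|E'\|\le3\cdot4^5c_0^5,\quad\operatorname{rank}R'\le4k,\quad\|\Delta\|\le\tfrac12.$$
Take $E=(I-\Delta)^{-1}E'$. Then $I-EU=(I-\Delta)^{-1}R'$ has rank at most $4k$. ∎

The factor $c_1$ would cost a large part of the safety margin. We remove it by averaging along a nested family of projections.

**Lemma 5.** *Let $\varepsilon\in(0,1)$ and $M\ge1$. Let $P_0$ be a measurable projection-valued function on the boundary with rank at most $d$, and let $\Gamma$ be a measurable matrix function of the same size. Then there are $F\in H^\infty$, an integer $\ell\ge1/\varepsilon$, and measurable projections $P_0\preceq P_1\preceq\dots\preceq P_\ell$ with $\Gamma\operatorname{ran}P_{t-1}\subseteq\operatorname{ran}P_t$, such that almost everywhere*
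$$\|F-(I-\bar P)\|\le\varepsilon,\qquad\|FP_0\|\le\frac\varepsilon M,\qquad\text{where }\bar P=\frac1\ell\sum_{t=1}^\ell P_t.$$
*Moreover, $\operatorname{rank}(I-F)\le c_\varepsilon d\log(2M)$, where $c_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** If $P_0=0$, take $F=I$ and all $P_t=0$. Otherwise $d\ge1$. Put $\rho=\varepsilon/(2c_1)$, $\ell=\lceil\rho^{-2}\rceil$ and $k_0=d$.

Given $P_{t-1}$ of rank at most $k_{t-1}$, apply Proposition 2 with
$$\Sigma=(\rho/M)^2P_0+\rho^2(P_{t-1}-P_0)+I-P_{t-1},\qquad D_t=2d\log M+2k_{t-1}\log(1/\rho).$$
The resulting $F_t$ satisfies $\|F_t\|\le c_1$, $\|F_tP_{t-1}\|\le\varepsilon/2$ and $\|F_tP_0\|\le\varepsilon/M$. Let $P_t$ project onto
$$\operatorname{ran}P_{t-1}+\Gamma\operatorname{ran}P_{t-1}+\operatorname{ran}(I-F_t)^*.$$
Its rank is at most $k_t=2k_{t-1}+c_1D_t$. This linear recursion gives $k_\ell\le c_\varepsilon d\log(2M)$.

Put $F=\frac1\ell\sum_tF_t$. Since $F_t(I-P_t)=I-P_t$, the function $I-F$ vanishes on $\ker P_\ell$, which proves the rank bound. For the same reason,
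$$F-(I-\bar P)=\frac1\ell\sum_tF_tP_{t-1}+\frac1\ell\sum_tF_t(P_t-P_{t-1}).$$
The first term has norm at most $\varepsilon/2$. The projections $P_t-P_{t-1}$ are mutually orthogonal, so the second has norm at most $c_1/\sqrt\ell\le\varepsilon/2$. ∎

### 3.3 Secondary controller synthesis

Because (4) is strict, a controller certified at level one is also certified at some level $\theta<1$. The existence of $\theta$ in the main theorem therefore amounts to feasibility with all available signals secured.

**Theorem 1.** *Consider (1) with arbitrary $\hat B$ and $\hat C$. Suppose that Assumptions 1–3 hold, that $M\ge1$, and that some controller is certified at a level $\theta<1$.*

*(a) For every $\gamma>0$ with $\gamma^2+\theta^2<1$,*
$$\nu(1)\le\kappa\le c\,\nu(\gamma)\log(2M),$$
*where $c$ depends only on $\gamma^2+\theta^2$.*

*(b) If $\Xi=0$, then for every $\gamma\in(\theta,1)$,*
$$d(1)\le\kappa\le c\,d(\gamma)\log(2M),$$
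*where $c$ depends only on $\gamma$.*

**Proof.** We first prove the lower bounds. For the upper bounds, we insert the filter of Lemma 5 into the given controller, estimate the resulting level, and make the filter real and rational.

*Step 1: lower bounds.* Take a controller with $k$ channels that is certified at level one. Let $\Psi(\omega)$ project onto the range of $(Y\hat C\Phi B)^\top(\mathrm i\omega)$. Then $\operatorname{Tr}\Psi\le k$, and $(I-\Psi)h=(I-\Psi)h_K$ by (6). Proposition 1 gives $\nu(1)\le k$. Taking $\eta=0$ shows that $C\Phi B$ differs from a strict contraction by a matrix of rank at most $k$. Hence $d(1)\le k$.

*Step 2: inserting a filter.* Let $Y$ now belong to the controller certified at level $\theta$. Choose $\delta>0$ so small that
$$h_1=\begin{bmatrix}h_K\\\delta Y^\top\hat B^\top p\end{bmatrix}\quad\text{satisfies}\quad\|h_1\|\le\theta\|r\|,\qquad\text{and put}\quad h_0=\begin{bmatrix}h\\0\end{bmatrix}.$$
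There is an inner–outer factorization [18]
$$\begin{bmatrix}(\hat C\Phi B)^\top\\\delta I\end{bmatrix}=\Theta W,$$
with $\Theta,W,W^{-1}\in RH^\infty$ and $\Theta^*\Theta=I$ on the imaginary axis. By (6), $h_1-h_0=\Theta g$, where $g=WY^\top\hat B^\top p$.

For $F\in RH^\infty$, define a new Youla parameter by $\tilde Y^\top=W^{-1}(I-F)WY^\top$. Its rank is at most that of $I-F$. Its closed-loop output (6) is the first block of $h_1-\Theta Fg$. By Proposition 1, it suffices to find $F$ with $I-F$ of the claimed rank and
$$\sup_{\|r\|=1}\|h_1-\Theta Fg\|<1.\tag{14}$$

*Step 3: the basic estimate.* Put $y_i=\Theta^*h_i$ and $h_\perp=(I-\Theta\Theta^*)h_0=(I-\Theta\Theta^*)h_1$. Then $g=y_1-y_0$. In each case below we choose $P_0$ such that $\|(I-P_0)y_0\|\le\|r\|$, and we take $F$ from Lemma 5. We have
$$h_1-\Theta Fg=\tilde h-\Theta(F-I+\bar P)g,\qquad\tilde h=h_\perp+\Theta\bigl(\bar Py_1+(I-\bar P)y_0\bigr).$$
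Moreover, $\|(I-P_0)g\|\le2\|r\|$, $\|P_0g\|\le2M\|r\|$ and $(I-\bar P)P_0=0$. Lemma 5 therefore gives
$$\|h_1-\Theta Fg\|\le\|\tilde h\|+4\varepsilon\|r\|.\tag{15}$$
By convexity, at almost every frequency,
$$|\tilde h|^2\le|h_\perp|^2+\frac1\ell\sum_{t=1}^\ell\left(|P_ty_1|^2+|(I-P_t)y_0|^2\right).\tag{16}$$

*Step 4: case (a).* Choose $\varepsilon>0$ with $\sqrt{(\gamma^2+\theta^2)/(1-\varepsilon)}+4\varepsilon<1$. Since $\Psi\preceq(\operatorname{Tr}\Psi)I$ and $M\ge1$, we have $\nu(\gamma)\ge1-\gamma^2>0$. So (8) has a feasible $\Psi$ with $\operatorname{Tr}\Psi\le2\nu(\gamma)$.

Let $\mathcal N(\omega)$ be spanned by the eigenvectors of $\Psi(\omega)$ with eigenvalue above $\varepsilon$. Its dimension is at most $2\nu(\gamma)/\varepsilon$. Let $P_0$ project onto $\Theta^*(\mathcal N\oplus0)$, and let $\Gamma=0$. Then
$$|(I-P_0)y_0|^2\le\operatorname{dist}(h,\mathcal N)^2\le\frac{h^*(I-\Psi)h}{1-\varepsilon}.$$
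By (16), $|\tilde h|^2\le|h_1|^2+|(I-P_0)y_0|^2$. Integration gives
$$\|\tilde h\|^2\le\left(\theta^2+\frac{\gamma^2}{1-\varepsilon}\right)\|r\|^2,$$
and (14) follows from (15).

*Step 5: case (b).* Choose $\varepsilon>0$ with $\gamma\sqrt{1+\varepsilon}+4\varepsilon<1$. As $Z=0$, we can write $h_i=\mathsf G_if$ and $h_\perp=\mathsf G_\perp f$, where $\|\mathsf G_\perp\|\le\|\mathsf G_1\|\le\theta$ at every frequency. Put
$$\Upsilon=(\gamma^2I-\mathsf G_\perp^*\mathsf G_\perp)^{1/2},\qquad T_i=\Theta^*\mathsf G_i\Upsilon^{-1},\qquad v=\Upsilon f.$$
Then $y_i=T_iv$ and $T_i^*T_i-I=\Upsilon^{-1}(\mathsf G_i^*\mathsf G_i-\gamma^2I)\Upsilon^{-1}$. Thus $\|T_1\|\le1$, and $T_0$ has at most $d(\gamma)$ singular values above one. Let $P_0$ project onto the corresponding left singular vectors, so that $\|(I-P_0)T_0\|\le1$. Let $\Gamma=T_0T_1^*$.

For $t<\ell$, split $v=v'+v''$ orthogonally, with $v'\in\operatorname{ran}(T_1^*P_t)$ and $P_tT_1v''=0$. The choice of $\Gamma$ gives $(I-P_{t+1})T_0v'=0$. Hence
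$$|P_ty_1|^2+|(I-P_{t+1})y_0|^2\le|v'|^2+|v''|^2=|v|^2.$$
Pair the terms of the sum in (16) in this way. Two terms remain, and each is at most $|v|^2$. Therefore
$$|\tilde h|^2\le|h_\perp|^2+(1+1/\ell)|v|^2\le(1+\varepsilon)\gamma^2|f|^2,$$
and (14) again follows from (15).

*Step 6: a real rational filter.* So far $F$ is only in $H^\infty$. The left side of (14) is a convex function of $F$ and is continuous in the uniform norm.

On the disc, $\Theta$ and the coefficients of $\eta$ and $f/e$ in $h_1/e$ and $g/e$ are continuous up to the boundary. Rotations are unitary on $H^2$. Rotating the argument of $F$ thus has the same effect on (14) as rotating these continuous functions in the opposite direction. So (14) persists, with a uniform margin, under small rotations of $F$. The function $F(\varrho z)$ is a Poisson average of rotations of $F$. By convexity, it satisfies (14) for $\varrho$ close to one.

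Write $I-F$ as a product of two $H^\infty$ functions whose inner dimension equals its rank. After the dilation by $\varrho$, both factors are uniform limits of polynomials in $z$. This gives a rational $F$ that satisfies (14) and the same rank bound. Finally, replace $F(s)$ by $\frac12(F(s)+\overline{F(\bar s)})$. The data are real, so (14) is preserved, and the rank of $I-F$ at most doubles. ∎

**Remark 2.** For $\Xi=0$, (4) is the standard $H^\infty$ synthesis inequality. Part (b) therefore also bounds the least rank of an $H^\infty$ output feedback controller for any stable plant without feedthrough terms. No assumption on the zeros of the plant is needed.

### 3.4 Constant selection matrices

The controller of Theorem 1 may have high order, and it filters the measurements before sending them. When the whole state can be measured, as in the numerical example of [1], neither is necessary.

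**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\hat C=I$, and that some controller is certified at level one.*

*(a) There are a constant $C_s\in\mathbb R^{\kappa\times n}$ and a controller of order $n$ that reads only $C_sx$ and is certified at level one.*

*(b) If also $\hat B=I$, there are constant $C_s\in\mathbb R^{\kappa\times n}$ and $E_u\in\mathbb R^{n\times\kappa}$ such that the static controller $u_s=-E_uC_sx$ is certified at level one.*

**Proof.** Take a certified controller with $\kappa$ channels, and let $X_1$ be as in (4). The upper left block of (4) shows that $\mathcal R(X_1)$ is negative definite on $\ker\hat B^\top$.

The first inequality in (7) holds for any matrix $Z$, and we use it with $X_1^{-1/2}$ in place of $Z$. By (6), Lemma 3 then applies with $R=(Y\Phi B)^\top$. It gives
$$0\prec X\prec X_1,\qquad\mathcal R(X)\prec LL^\top,\qquad L\in\mathbb R^{n\times\kappa}.$$
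Put $C_s=L^\top X^{-1}$. Then $X^{-1}\mathcal R(X)X^{-1}$ is negative definite on $\ker C_s$.

The two kernel conditions and $X\prec X_1$ are the solvability conditions of [4] for the pair $(X_1,X^{-1})$. They yield a controller of order $n$ and a solution $\mathcal X$ of (4) with upper left block $X_1$. This proves (a).

For (b), take $E_u=L/2$ and $\mathcal X=X$. The first inequality in (4) becomes $\mathcal R(X)-LL^\top\prec0$, and the second follows from $X\prec X_1$. ∎

**Remark 3.** If $\hat B=\hat C=I$, the controller $u_s=-\lambda x$ is certified at any prescribed level once $\lambda$ is large. Both parts of Theorem 1 then hold for every $\gamma\in(0,1)$, with $c$ depending only on $\gamma$.

### 3.5 Nonlinear secondary controllers

We now drop the certificate. Call a causal controller *bounding* if, from a fixed internal state, it keeps $x$ bounded for all admissible $\phi$ and $a$ and all $x(0)$ near the origin. It may be nonlinear and time-varying.

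Suppose that $\mathcal Q=0$ or $S_1=S_2$. Let $(B_0,C_0)$ be $(B_\phi,C_\phi)$ in the first case and $(B_a,C_a)$ in the second. Put $T(s)=C_0(sI-A_0)^{-1}B_0$ and $M_0=\sup_\omega\|T(\mathrm i\omega)\|$. Let $d_0(\gamma)$ be the largest number of singular values of $T(\mathrm i\omega)$ above $\gamma$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\mathcal Q=0$ or $S_1=S_2$. Suppose also that $A_0$ is Hurwitz, $\hat B=\hat C=I$ and $M_0\ge1$.*

*(a) If a bounding controller reads only $C_sx$ and acts only through $E_u$, then both matrices have rank at least $d_0(1)-1$.*

*(b) For every $\gamma\in(0,1)$ there is a bounding controller $u_s=-E_uC_sx$ in which $C_s$ has at most $c\,d_0(\gamma)\log(2M_0)$ rows. The constant $c$ depends only on $\gamma$.*

**Proof.** (a) We construct a real destabilizing gain, in the spirit of [21]. Suppose $k=\operatorname{rank}C_s\le d_0(1)-2$. By continuity, $\sigma_{k+2}(T(s))>1$ for some $s$ with $\operatorname{Re}s>0$. Write $\xi=(sI-A_0)^{-1}B_0v$ and $g=C_0\xi$. There is a two-dimensional complex space of vectors $v$ on which $C_s\xi=0$, and $|g|>|v|$ for $v\ne0$.

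The quadratic equation $g^\top g=v^\top v$ has a nonzero solution in this space. For that solution and every complex $\lambda\ne0$,
$$|\operatorname{Re}(\lambda g)|^2-|\operatorname{Re}(\lambda v)|^2=\tfrac12|\lambda|^2(|g|^2-|v|^2)>0.$$
So the map $\operatorname{Re}(\lambda g)\mapsto\operatorname{Re}(\lambda v)$ extends to a real matrix $\Delta$ with $\|\Delta\|\le1$ and $\Delta g=v$.

In (3), set the input that belongs to $B_0$ equal to $\Delta C_0x$, and set the other one to zero. This choice is admissible. It gives a linear plant with eigenvalue $s$ and eigenvector $\xi\in\ker C_s$. Adding a small multiple of $\operatorname{Re}(\exp(st)\xi)$ to a closed-loop trajectory leaves the measurements unchanged, and so gives another closed-loop trajectory. One of the two is unbounded, which is a contradiction.

If $\operatorname{rank}E_u\le d_0(1)-2$, apply the same construction to $(A_0^\top,C_0^\top,B_0^\top,E_u^\top)$. It gives an admissible linear plant with an unstable mode that cannot be controlled through $E_u$.

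(b) Take $\Xi=0$ and $\alpha$ small. Then take $\beta/\alpha$ small if $\mathcal Q=0$, and large otherwise. In this way Assumption 3 holds, and $C\Phi B$ is uniformly within $(1-\gamma)/2$ of $T$ padded with zeros. Hence $d((1+\gamma)/2)\le d_0(\gamma)$ and $M\le2M_0$. If $M<1$, no channel is needed. Otherwise apply Theorem 1(b), Remark 3 and Theorem 2(b). ∎

**Remark 4.** If $\sigma_{k+1}(T(s))>1$ at a real $s>0$, the argument for (a) works with a real vector $v$ and $\Delta=vg^\top/|g|^2$. Both ranks must then exceed $k$.

## 4 Case study

We construct linear plants for which the factor $\log(2M)$ is needed. Fix integers $d,N\ge1$.

Divide the frequency axis into $N$ sets $I_1,\dots,I_N$. Each is the union of an interval and its mirror image, and each has measure $1/N$ under $d\omega/(\pi(1+\omega^2))$, the harmonic measure at $s=1$. Choose smooth even functions $\ell_i$, compactly supported in $I_i$, with $0\le\ell_i\le6N$ and with integral $3$ under this measure.

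The real outer function with modulus $\frac14\exp\ell_i$ is continuous up to the boundary, and its modulus at $s=1$ is $\frac14\exp3>5$. Approximate it uniformly within $1/4$ by a real polynomial in $b(s)$, and divide by $s+1$. We obtain strictly proper $g_i\in RH^\infty$ with
$$|g_i(\mathrm i\omega)|\le\tfrac12\ \text{ for }\omega\notin I_i,\qquad\sup_\omega|g_i(\mathrm i\omega)|\le\exp(6N),\qquad|g_i(1)|>2.$$

Let $(A,B,C)$ be a stable realization of $\operatorname{diag}(g_1I_d,\dots,g_NI_d)$. Consider
$$\dot x=(A-\tfrac12I)x+Ba+u_s,\qquad y_s=x,\qquad|a|^2\le1+|Cx|^2,$$
with $\alpha=1$. Let the safe set be a ball, large enough that the term of $h$ containing $\eta$ has norm at most $|\eta|/4$.

For $\omega\in I_i$, let $\Psi(\omega)$ project onto the $i$th block. This choice shows that $\nu(3/4)\le d$. Also, at most $d$ singular values of $C\Phi B$ exceed $1/2$ at any frequency, and $\log(2M)\le8N$.

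On the other hand, $T(1/2)=\operatorname{diag}(g_1(1)I_d,\dots,g_N(1)I_d)$ has $dN$ singular values above $2$. By Remark 4, every bounding controller, linear or not, needs at least
$$dN\ge\tfrac18\,d\log(2M)$$
secured sensors and as many secured actuators. By Theorem 2(b), the same bound holds for $\kappa$, both for this safe set and for $\Xi=0$. The upper bounds in Theorem 1 therefore have the right order.

Replacing the drift $A-\frac12I$ by $A$ gives $d_0(1/2)\le d$ and $\log(2M_0)\le8N$, while $T(1)$ has $dN$ singular values above $2$. So the upper bound in Theorem 3 has the right order as well.

## 5 Conclusions

For a stable primary loop, fixed multipliers and a feasible synthesis problem, we have bounded the number of secured channels from both sides by a frequency-wise count of harmful directions. The two bounds differ by a margin in the threshold and by a factor logarithmic in the required improvement. This factor does not depend on the size of the plant, and it cannot be removed. When the whole state can be measured and actuated, static feedback attains the minimum.

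The constants in the proof are large, and we have not given an efficient algorithm for computing the channels. Such an algorithm, and an extension to multipliers for which the primary loop is unstable, are natural next steps.
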